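# An Elementary Proof of Regular Local Identification for Feedback Networks with Known Time-Varying Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Woo's model of a coupled feedback network, a coupling matrix $\Phi$ and a constant confound $C$ are to be recovered from regression moments observed at finitely many known, stable gain regimes. The central theorem says that full rank of a differenced Jacobian is sufficient for local identification, and is necessary wherever that rank is locally constant. We prove it without the implicit function theorem or the constant rank theorem. The proof is a cycle of three short implications through the condition that every gain takes at least two values. Its key step writes down a straight line of indistinguishable couplings whenever one gain is constant. The argument also works on the boundary of the constraint $\Phi\ge0$. For entrywise positive couplings, the same construction shows that the moments do not identify the resolvent block indexed by constant positive gains, a question left open in Woo's paper.

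## I. Introduction

When several feedback loops act through a common medium, the response of one channel to another mixes feedback with effects unrelated to the loops. Woo [1] showed that known variation in the loop gains can separate the two. The principal result there, [1, Theorem 2], reduces local identification in the exact model to a Jacobian rank condition. The condition is sufficient everywhere and necessary at points of locally constant rank.

The proof in [1] computes the Jacobian and refers both directions to the implicit function theorem. The substantial direction is necessity, where a null vector of the Jacobian must be turned into nearby parameters with exactly the same moments. The general tool for this is the constant rank theorem.

In this model no nonlinear equation has to be solved. If some gain is constant, equivalent parameters can be written down at once. If no gain is constant, a rank deficiency cannot persist on a neighborhood. These two observations give the whole necessity statement.

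*Contributions.* (i) We prove [1, Theorem 2] using only matrix algebra, continuity, and the fact that a nonzero polynomial in one variable has finitely many roots (Section IV). (ii) The proof shows that, where the rank is locally constant, the rank condition just says that every gain varies. It applies with or without the constraint $\Phi\ge0$. (iii) For nonnegative couplings, we recover the row-and-column identification of [1, Theorem 3] from one finite step in a positive gain. For positive couplings, we show that entries indexed by constant positive gains are unidentified (Section V). (iv) An example shows what can happen when the rank is not locally constant (Section VI).

As in [1], identification refers to the population regression moments. We do not treat the estimation and bootstrap results of that paper. Table I compares the two proofs.

**Table I. Ingredients of the two proofs.**

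| Step | Proof in [1] | This proof |
|---|---|---|
| Sufficiency | implicit function theorem | a nonzero minor stays nonzero |
| Necessity | constant-rank form of that theorem | an explicit line, and finitely many roots |
| Boundary of $\Phi\ge0$ | not discussed | one inequality |

## II. Related Work

*Rank criteria.* The equivalence of local identification and full rank at regular points is classical [2]. Rothenberg obtains sufficiency from the mean value theorem, and necessity by integrating a field of null vectors. To our knowledge, the only earlier proof for the present model is the one in [1], which belongs to this tradition.

*Dynamic networks.* Legat and Hendrickx [3] characterize generic local identifiability by the rank of a Kronecker product of resolvents, using the subimmersion and rank theorems. Two devices used below appear in their work. One is the standard principle that a minor which is nonzero at one point is nonzero generically. The other is a linear map with different resolvents on its two sides, which they study as decoupled identifiability [4].

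*Rank-one updates.* The resolvent identity is classical, and our rank-one calculations are instances of the Sherman–Morrison formula [5], verified here directly. Del Hougne [6] uses such updates to recover a scattering matrix by switching known loads, an idea close to Theorem 2(i) below.

What we add is the particular direction (7), along which all the resolvents move by the same matrix, and its use in place of the constant rank theorem.

## III. Problem Formulation

### A. Model and moments

The model is that of [1]. There are $n$ channels and $q$ known gain vectors $\gamma^{(1)},\dots,\gamma^{(q)}\in[0,\infty)^n$. Put $\Gamma_k=\operatorname{diag}(\gamma^{(k)})$. In regime $k$,

$$
r_2=\Phi\Gamma_k(r_1+r_2)+\xi,\qquad r_{\rm on}=-\theta r_2+Cr_1+\eta .
$$

The vectors $r_1$ and $r_{\rm on}$ are observed, and $\theta\in(0,1]$ is known. The unknown $n\times n$ matrices $C$ and $\Phi$ do not depend on $k$.

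The confound $C$ is unrestricted. The coupling ranges over a set $\mathcal P$, which may be either

$$
\mathcal P_{\mathbb R}=\{\Phi:\rho(\Phi\Gamma_k)<1\text{ for all }k\}
\qquad\text{or}\qquad
\mathcal P_+=\{\Phi\in\mathcal P_{\mathbb R}:\Phi\ge0\}.
$$

Here $\rho$ is the spectral radius, and $\ge$ between matrices is entrywise. Write $R_k=(I-\Phi\Gamma_k)^{-1}$ and $M_k=R_k-I$.

**Assumption 1 (Observable moments).** Within each regime, all variables have finite second moments, the noises $\xi,\eta$ have mean zero given $r_1$, and $\mathbb E[r_1r_1^\top]$ is invertible.

Since $r_2=M_kr_1+R_k\xi$, the regression of $r_{\rm on}$ on $r_1$ in regime $k$ has coefficient

$$
B_k=C-\theta M_k. \tag{1}
$$

Two parameter pairs are *equivalent* if they give the same $B_1,\dots,B_q$. A pair is *locally identified* if some neighborhood of it in $\mathbb R^{n\times n}\times\mathcal P$ contains no other pair equivalent to it.

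### B. The difference of two resolvents

Let primes refer to a second pair $(C',\Phi')$, and put $X=\Phi'-\Phi$. Then

$$
R_k'-R_k=R_k'\big(R_k^{-1}-R_k'^{-1}\big)R_k=R_k'X\Gamma_kR_k. \tag{2}
$$

Hence the two pairs are equivalent exactly when

$$
C'-C=\theta R_k'X\Gamma_kR_k\qquad\text{for all }k. \tag{3}
$$

By (2), the derivative of $M_k$ with respect to $\Phi$ is $X\mapsto R_kX\Gamma_kR_k$. Its matrix on $\operatorname{vec}X$ is $D_k=(\Gamma_kR_k)^\top\otimes R_k$. Let $J(\Phi)$ be the stack of $D_2-D_1,\dots,D_q-D_1$, with rank zero if $q=1$. This is the differenced Jacobian of [1]. It represents the linear map

$$
X\mapsto\big(R_kX\Gamma_kR_k-R_1X\Gamma_1R_1\big)_{k=2}^q. \tag{4}
$$

Call $\Phi$ *regular* if $\operatorname{rank}J$ is constant on a neighborhood of $\Phi$ in $\mathcal P$.

## IV. Identifiability

In the linearized model, where $M_k$ is replaced by $\Phi\Gamma_k$, the $(i,j)$ moment is $c_{ij}-\theta\phi_{ij}\gamma_j^{(k)}$. Two distinct values of gain $j$ determine $c_{ij}$ and $\phi_{ij}$. A single value $\gamma_j$ leaves the line of solutions

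$$
(c_{ij}+\theta s\gamma_j,\ \phi_{ij}+s),\qquad s\in\mathbb R, \tag{5}
$$

as noted in [1, Theorem 1]. At regular points, the exact model obeys the same criterion.

**Theorem 1 (Regular local identification).** *Let $\mathcal P$ be $\mathcal P_{\mathbb R}$ or $\mathcal P_+$, let $\Phi\in\mathcal P$, and let $C$ be arbitrary. Consider the conditions*

- **(R)** $\operatorname{rank}J(\Phi)=n^2$;
- **(L)** $(C,\Phi)$ *is locally identified;*
- **(V)** *each of the $n$ gains takes at least two values across the regimes.*

*Then (R) ⇒ (L) ⇒ (V). If $\Phi$ is regular, then also (V) ⇒ (R), so the three conditions are equivalent.*

The sufficiency claim of [1, Theorem 2] is (R) ⇒ (L). Its necessity claim is (L) ⇒ (R) at regular points.

*Proof.* **(R) ⇒ (L).** For $\Phi'\in\mathcal P$, consider the linear map

$$
X\mapsto\big(R_k'X\Gamma_kR_k-R_1'X\Gamma_1R_1\big)_{k=2}^q. \tag{6}
$$

At $\Phi'=\Phi$ this is (4), which has a nonzero minor of order $n^2$. The minor stays nonzero for $\Phi'$ near $\Phi$, so (6) is injective there. If $(C',\Phi')$ is equivalent to $(C,\Phi)$, then (3) puts $\Phi'-\Phi$ in the kernel of (6). Hence $\Phi'=\Phi$, and (3) gives $C'=C$.

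**(L) ⇒ (V).** Suppose that gain $j$ equals $g$ in every regime. For small $s>0$, set

$$
u=(I-g\Phi)e_j,\qquad v^\top=e_j^\top(I-g\Phi),\qquad \Phi'=\Phi+s\,uv^\top. \tag{7}
$$

The vector $u$ is a column of $I-\Phi\Gamma_1$, and $v^\top$ is a row of $I-\Gamma_1\Phi$. These matrices have the same nonzero determinant, so $\Phi'\ne\Phi$. Also $\Phi'\in\mathcal P$: stability is an open condition, and if $\Phi\ge0$, expanding $uv^\top$ gives $\Phi'\ge(1-2sg)\Phi\ge0$.

Since $\Gamma_ke_j=ge_j$ and $e_j^\top\Gamma_k=ge_j^\top$,

$$
(I-\Phi'\Gamma_k)e_j=(1-sgv_j)\,u,\qquad v^\top\Gamma_k=g\,e_j^\top(I-\Phi\Gamma_k). \tag{8}
$$

Substituting into (2),

$$
R_k'-R_k=s\,(R_k'u)(v^\top\Gamma_kR_k)=\frac{sg}{1-sgv_j}\,e_je_j^\top. \tag{9}
$$

The right side does not depend on $k$. Adding $\theta$ times it to $C$ therefore gives an equivalent pair. This pair tends to $(C,\Phi)$ as $s\to0$, so (L) fails.

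**(V) ⇒ (R) at a regular point.** The segment $\tau\Phi$, $0\le\tau\le1$, lies in $\mathcal P$. At $\tau=0$, the map (4) is $X\mapsto(X(\Gamma_k-\Gamma_1))_{k=2}^q$. It is injective, because by (V) each column of $X$ is multiplied by a nonzero number for some $k$.

So some minor of $J(\tau\Phi)$ of order $n^2$ is nonzero at $\tau=0$. By Cramer's rule this minor is a rational function of $\tau$, and it therefore has finitely many zeros. Thus $J(\tau\Phi)$ has rank $n^2$ for all $\tau<1$ close enough to $1$. By regularity, so does $J(\Phi)$. ∎

**Remark 1 (The remaining clauses of [1, Theorem 2]).** Two distinct regimes are necessary, because (L) implies (V). If all regimes equal $\Gamma$, then all the $D_k$ agree and $J=0$. By (1), the pairs equivalent to $(C,\Phi)$ then form the continuum

$$
\{(C+\theta(R'-R),\ \Phi'):\Phi'\in\mathcal P\},\qquad R=(I-\Phi\Gamma)^{-1}.
$$

By (2), its tangent vectors are $(\theta RX\Gamma R,\,X)$. To first order in the loop gain, $R$ is replaced by $I$ here, and $X=e_ie_j^\top$ gives the direction of the line (5).

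Finally, [1] cautions that rank deficiency at isolated points need not prevent identification. We read this as a statement about nonregular points, and Section VI gives an instance.

**Remark 2 (Generic identification).** Under (V), the minor chosen in the last step is a nonzero rational function of $\Phi$. So (R) and (L) hold for Lebesgue-almost every $\Phi\in\mathcal P$. Two regimes that differ in every coordinate are enough for this.

## V. Which Entries the Moments Determine

When only some gains vary, [1, Theorem 3] recovers rows and columns of $M$ from derivatives in those gains. It leaves open whether the block indexed by the other gains is identified in the exact model. The calculations above apply to both matters.

**Theorem 2 (Identified and unidentified entries).** *Let $\mathcal P=\mathcal P_+$.*

*(i) Suppose the regimes include $\gamma$ and $\gamma+he_l$, where $\gamma_l>0$ and $h\ne0$. Then the moments determine column $l$ of $M$ at $\gamma$. If that column is nonzero, they also determine row $l$.*

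*(ii) Suppose gains $i$ and $j$ have constant values $g_i$ and $g_j$, with $g_j>0$. Suppose also that $i=j$ or that $\Phi$ is entrywise positive. Then arbitrarily close to $(C,\Phi)$ there are equivalent pairs that change the $(i,j)$ entry of every $M_k$.*

*Proof.* (i) Let $R$ and $R^+$ be the resolvents at $\gamma$ and $\gamma+he_l$. By (1), the matrix $K=(R^+-R)/h$ is observed. Put

$$
m=Me_l=\gamma_lR\Phi e_l,\qquad r^\top=e_l^\top R,\qquad \mu=M_{ll}.
$$

As in (2), $R^+-R=hR^+\Phi e_lr^\top$. Multiplying on the right by $\gamma_l\Phi e_l$ gives $(\gamma_l-h\mu)R^+\Phi e_l=m$. Hence

$$
(\gamma_l-h\mu)K=mr^\top. \tag{10}
$$

Since $r_l=1+\mu$, the $(l,l)$ entry of (10) reads

$$
\mu^2+(1+hK_{ll})\mu-\gamma_lK_{ll}=0.
$$

The Neumann series shows that $\mu\ge0$ and $K=R^+\Phi e_lr^\top\ge0$. If $K_{ll}>0$, the two roots have opposite signs. If $K_{ll}=0$, they are $0$ and $-1$. So $\mu$ is the unique nonnegative root, and (10) determines $mr^\top$. Column $l$ of this product is $(1+\mu)m$, which gives $m$. Any nonzero entry of $m$ then gives $r$.

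(ii) In (7), take $u=(I-g_i\Phi)e_i$ and $v^\top=e_j^\top(I-g_j\Phi)$. For small $s>0$ we have $\Phi'\in\mathcal P_+$, by the earlier inequality if $i=j$ and by positivity otherwise. The identities (8) become

$$
(I-\Phi'\Gamma_k)e_i=(1-sg_iv_i)\,u,\qquad v^\top\Gamma_k=g_je_j^\top(I-\Phi\Gamma_k).
$$

Therefore

$$
M_k'-M_k=\frac{sg_j}{1-sg_iv_i}\,e_ie_j^\top\qquad\text{for all }k.
$$

This matrix is nonzero, and adding $\theta$ times it to $C$ preserves every moment. ∎

Letting $h\to0$ in (10) gives the formula $\partial M/\partial\gamma_l=mr^\top/\gamma_l$ of [1].

Part (ii) also holds for any compact set of stable regimes on which gains $i$ and $j$ are constant, since stability then persists uniformly for small $s$. So even joint variation of all the other gains over a small closed box does not identify $M_{ij}$. Over $\mathcal P_{\mathbb R}$, the same proof gives (ii) with no positivity condition on $\Phi$.

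## VI. An Example at Nonregular Points

Without regularity, neither implication in (R) ⇒ (L) ⇒ (V) can be reversed. Take

$$
\Gamma_1=\operatorname{diag}(2,1),\qquad \Gamma_2=\operatorname{diag}(1,2),\qquad
\Phi=\begin{pmatrix}a&b\\c&d\end{pmatrix},
$$

so that (V) holds. Define $x$ and $y$ by

$$
1/x=(1-2a)(1-d)-2bc,\qquad 1/y=(1-a)(1-2d)-2bc.
$$

After $C$ is eliminated, the moments reduce to

$$
E=R_2-R_1=\begin{pmatrix}y-x-d(2y-x)&b(2y-x)\\ c(y-2x)&y-x-a(y-2x)\end{pmatrix},
$$

and $J$ is the $4\times4$ Jacobian of $E$. When $a=1/3$, $d=0$ and $bc=0$, both regimes are stable, $x=3$, $y=3/2$, and

$$
E=\begin{pmatrix}-3/2&0\\-9c/2&0\end{pmatrix}.
$$

*(V) without (L).* At $(a,b,c,d)=(1/3,b,0,0)$, the matrix $E$ is the same for all $b\ge0$. None of these points is locally identified.

*(L) without (R).* At $(1/3,0,1,0)$, both factors of $E_{12}=b(2y-x)$ vanish. So $J$ has a zero row and (R) fails. Nevertheless, no other stable coupling gives the same $E$. Indeed, $E_{12}=0$ forces one of two cases.

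- If $x=2y$, then $E_{11}=-y$ gives $y=3/2$ and $x=3$. The entries $E_{21}$ and $E_{22}$ give $c=1$ and $a=1/3$. The identity $1/y-1/x=a-d$ gives $d=0$, and the definition of $x$ gives $b=0$.
- If $b=0$, then $E_{22}=d/[(1-d)(1-2d)]$ gives $d=0$. The equation $E_{11}=-a/[(1-a)(1-2a)]=-3/2$ has roots $1/3$ and $3/2$, and only the first is stable. Then $E_{21}$ gives $c=1$.

This rank-deficient point is therefore globally identified.

## VII. Conclusion

The rank criterion of [1] follows from the resolvent identity and two line segments. The segment from $\Phi$ in the direction $uv^\top$ exhibits non-identification when a gain is constant. The segment from $0$ to $\Phi$ gives full rank at regular points when every gain varies. Both segments respect nonnegativity, so sparse nonnegative networks are covered.

At nonregular points where every gain varies, identification can hold or fail, and we have not classified those points. Nor have we examined whether residual covariances, which the moments (1) omit, identify more.
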